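\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amssymb,amsmath}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proofoflemma}{Proof of Lemma}
\newtheorem{proofoftheorem}{Proof of Theorem}

\title{\LARGE \bf An Optimal Free Riding Policy for Multi Agent Multi Armed Bandit Problems with Hidden Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
This paper determines how much exploration an agent can avoid in a multi armed bandit (MAB) problem by watching the choices, but not the rewards, of other agents when it does not know which of them are learning. Jung, Kannan and Lutz asked whether such a free rider can keep its regret bounded. If $h$ of the agents have logarithmic regret and $f$ others are arbitrary, the optimal regret is shown to be bounded for $h\geq f+2$, of order $\log\log T$ for $h=f+1$, and of order $\log T$ for $h\leq f$. The leading constants are found exactly for Bernoulli rewards, and the characterization extends to learners with polynomial regret. The optimal policy is an Upper Confidence Bound (UCB) rule that deducts the communication regret implied by each option from the exploration of that option. An adaptive communication policy is shown to remove the effect of agents that stop exploring, which random communication cannot do.
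\end{abstract}

\section{Introduction}

In a \textit{Multi Armed Bandit} (MAB) problem an agent repeatedly samples one of several options with unknown reward distributions. Its regret is the expected reward lost by not always sampling the best option. Lai and Robbins \cite{LaiRobbins} showed that an isolated agent that does well on every instance must pay a regret of order $\log T$ in $T$ rounds, and they identified the constant. Upper Confidence Bound (UCB) policies attain this order \cite{Auer}, and the KL-UCB policy attains the constant for Bernoulli rewards \cite{GarivierCappe}. The cost comes from sampling each inferior option until the chance of having misjudged it is about $1/T$.

An agent that can watch others may leave this work to them. Free samples of all options, arriving at a constant rate, make the regret bounded \cite{Degenne}. A learning agent, however, explores only rarely. Jung, Kannan and Lutz \cite{JKL} showed that a \emph{free rider} can still have bounded regret in two situations. In the first it sees the rewards of an agent that, with high probability, samples every option at least $\gamma\log t$ times, for a large enough gap dependent $\gamma$. In the second it sees the choices of a designated agent whose realized regret is linear with probability $O(T^{-w})$ for some $w>1$. They left open whether bounded regret is possible when only choices are seen and the free rider does not know which agents follow UCB or another zero regret strategy.

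Several other works use observed choices. The Target-UCB policy of \cite{Lupu} adjusts its optimism to the choices of a target and keeps an $O(\log T)$ regret even when the target is poor. The method of \cite{Mirzaei} handles agents of unknown quality and is shown to converge to the optimal option. The works \cite{Guo,Petriconi} estimate the rewards, or the beliefs, of a single learner from its choices. In \cite{Vial} honest agents that follow a common protocol block malicious recommenders and obtain logarithmic regret with a constant that grows linearly in the number of those recommenders. We know of no earlier characterization of the optimal regret of a free rider that is given only a bound on the expected regret of some unidentified agents.

Also related is the work of Pankayaraj and Maithripala \cite{PM} on cooperating agents that share rewards. They separate an agent's \emph{self regret} from its \emph{communication regret}, the regret of the choices it sees others make. They treat the latter as a resource that replaces the former, and they use counts of observed choices to direct communication towards agents that are likely to be exploring. Our communication policy adapts the second idea to hidden rewards, and our option selection policy uses a count that resembles, and is named after, their communication regret. For each option the free rider counts the mistakes that it must have seen the learners make if that option were optimal. Learners rarely make many mistakes, so this count is evidence against the option and can be subtracted from its exploration function.

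The paper proves that the resulting policy is asymptotically optimal. Suppose that $h$ agents have regret $O(T^{1-\beta})$, or $O(\log T)$ when $\beta=1$, and that $f$ further agents are arbitrary. Then bounded regret can be guaranteed if and only if $\beta(h-f)>1$. At equality the optimal regret is of order $\log\log T$, and below it of order $\log T$. This answers the question of \cite{JKL}. In particular a single, correctly identified agent with logarithmic regret is not enough for bounded regret, whereas two are.

We also propose a communication policy that watches dissenting agents in order to check whether they explore. With it, two logarithmic learners give bounded regret in the presence of any number of agents that commit early to one option. Erd\H{o}s-R\'enyi (ER) random communication is shown to cost order $\log T$ in the same situation. Finally we show that if rewards are visible the condition for bounded regret becomes $\beta h\geq1$.

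Section \ref{sec:problem} states the problem. Section \ref{sec:policy} gives the option selection policy and the matching regret bounds. The communication policy is described in section \ref{sec:comm}, and visible rewards are treated in section \ref{sec:visible}. All proofs are in the appendix.

\section{The Free Riding Problem with Hidden Rewards}\label{sec:problem}

There are $n_O\geq2$ options, a free rider labeled $0$, and $n_A$ other agents labeled $1,\dots,n_A$.

\begin{assumption}\label{as:rewards}
Let $\mathcal D$ be either the class of Bernoulli distributions with mean in $(0,1)$, or the class of all distributions on $[0,1]$ with mean in $(0,1)$. An \emph{instance} is a vector $\nu\in\mathcal D^{n_O}$ whose means $\mu_i$ have a unique maximum $\mu_*=\mu_{i_*}$. The successive rewards that an agent obtains from option $i$ form an i.i.d.\ sequence with law $\nu_i$. These sequences are independent across agents and options.
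\end{assumption}

Write $\Delta_i=\mu_*-\mu_i$ and $\Delta=\min_{i\neq i_*}\Delta_i$. Let $\varphi_k^t$ be the choice of agent $k$ in round $t$, and let $N_{ik}(t)$ be the number of times it has chosen $i$ up to that round. Its regret is $\sum_i\Delta_iE(N_{ik}(T))$. The regret of the free rider is denoted by $R(T)$.

Following \cite{JKL}, a policy is \emph{self reliant} if it uses only the agent's own past choices, own rewards and private randomness. Fix $\beta\in(0,1]$ and put
\begin{align*}
g_d(T)\triangleq\sum_{t=1}^Tt^{-\beta d},\qquad d=0,1,2,\dots
\end{align*}
A \emph{learner} is a self reliant policy whose regret is $O(g_1(T))$ on every instance, with a constant that may depend on the instance. This means $O(\log T)$ for $\beta=1$ and $O(T^{1-\beta})$ otherwise. The UCB1 policy of \cite{Auer} has $O(\log T)$ regret on every instance and so is a learner for every $\beta$.

\begin{assumption}\label{as:agents}
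A \emph{profile} assigns self reliant policies to agents $1,\dots,n_A$ so that at least $h\geq1$ of them are learners. We write $f=n_A-h$. The free rider knows $h$ and $\beta$, but not the instance, the policies, or which agents are learners.
\end{assumption}

In round $t$ the free rider uses its past observations and private randomness to select $\varphi_0^t$ and a set of neighbors $\mathcal N^t\subseteq\{1,\dots,n_A\}$. It then receives its own reward and sees $\varphi_k^t$ for $k\in\mathcal N^t$. \emph{Except in section \ref{sec:visible}, it never sees the reward of another agent.}

Let $\kl(x,y)$ be the Kullback-Leibler divergence between Bernoulli distributions with means $x$ and $y$, let $x_+=\max\{x,0\}$, and let $\log$ be the natural logarithm. For $i\neq i_*$ define
\begin{align*}
c_i\triangleq\frac{\Delta_i}{\kl(\mu_i,\mu_*)}.
\end{align*}
Sums and maxima involving $c_i$ run over $i\neq i_*$.

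\begin{remark}
On a Bernoulli instance the optimal regret of an isolated agent is asymptotic to $\sum_ic_i\log T$ \cite{LaiRobbins}. The free rider can always obtain this by ignoring the others, so it is the baseline for the bounds below.
\end{remark}

\section{UCB Based Policy for Free Riding}\label{sec:policy}

For $m\geq1$, \emph{epoch} $m$ consists of the rounds $2^{m-1},\dots,t_m$, where $t_m=2^m-1$. Throughout, $M=\lfloor\log_2T\rfloor$, so that round $T$ lies in epoch $M+1$. The policy is built on the KL-UCB index \cite{GarivierCappe},
\begin{align*}
Q(x,n,\psi)\triangleq\max\{q\in[x,1]\,:\,n\kl(x,q)\leq\psi\}.
\end{align*}
The next two lemmas follow its standard analysis \cite[Ch.~10]{LS}.

\begin{lemma}\label{lem:tail}
Let $\bar X_n$ be the mean of the first $n$ terms of an i.i.d.\ sequence in $[0,1]$ with expectation $\mu$. For $0<\epsilon<\mu$ and $\psi\geq0$,
\begin{align*}
\mathcal P\left(\exists\,n\geq1:\ Q(\bar X_n,n,\psi)<\mu-\epsilon\right)\leq\frac{e^{-\psi}}{2\epsilon^2}.
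\end{align*}
\end{lemma}

\begin{definition}\label{def:ucb}
Let the \emph{exploration functions} $\Psi_i(m)\geq0$ be known at the end of epoch $m$, and let $\widehat X_i^t$ be the mean of the free rider's own rewards from option $i$ up to round $t$. The \emph{UCB based} policy first samples each option once. In a later round $t$, belonging to epoch $m+1$, it chooses an option that maximizes
\begin{align*}
Q_i^t\triangleq Q\left(\widehat X_i^{t-1},N_{i0}(t-1),\Psi_i(m)\right).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:count}
Suppose that the exploration functions are independent of the free rider's reward sequences. Put
\begin{align*}
\bar\Psi_i\triangleq\max_{m\leq M}\Psi_i(m),\qquad\Gamma_M\triangleq\sum_{m=1}^M2^mE\left(e^{-\Psi_{i_*}(m)}\right).
\end{align*}
Then for $i\neq i_*$ and $0<\epsilon<\Delta/2$ the UCB based policy satisfies
\begin{align*}
E(N_{i0}(T))\leq\frac{E(\bar\Psi_i)}{\kl(\mu_i+\epsilon,\mu_*-\epsilon)}+1+\frac{1+\Gamma_M}{2\epsilon^2}.
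\end{align*}
\end{lemma}

The task is therefore to make $\Psi_i$ small for the suboptimal options while keeping $\Gamma_\infty$ finite. To this end the free rider \emph{polls} each agent $k$ at one uniformly random round of each epoch $m$. The polling times are independent across agents and epochs. The choice seen is called the \emph{vote} $v_k(m)$. The following lemma collects what is needed about learners. Part (c) uses the coupling argument by which \cite{JKL} bound sample counts.

\begin{lemma}\label{lem:learner}
Fix an instance and let agent $k$ be a learner. There is a constant $C$ such that the following hold for all $m\geq1$.

(a) The numbers $\rho_k(m)\triangleq2^{\beta m}\mathcal P(v_k(m)\neq i_*)$ satisfy $\sum_{\ell\leq m}\rho_k(\ell)\leq Cm$. If $\beta<1$ then also $\rho_k(m)\leq C$.

(b) $\mathcal P(N_{i_*k}(t_m)\leq t_m/2)\leq Cm2^{-\beta m}$.

(c) $\mathcal P(N_{jk}(t_m)\leq a)\leq C^{a+1}m2^{-\beta m}$ for every option $j$ and $0\leq a\leq t_m/2$.
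\end{lemma}

Let $s_i(m)$ be the number of votes for option $i$ in epoch $m$. If $i$ were optimal, at least $(h-s_i(m))_+$ learners would have been seen making a suboptimal choice. Define
\begin{align*}
e_i(m)\triangleq\beta\,(h-s_i(m))_+,\qquad A_i(m)\triangleq\sum_{\ell=1}^me_i(\ell).
\end{align*}
We call $A_i(m)$ the \emph{communication regret implied by option $i$}.

\begin{definition}\label{def:free}
Let $\psi(x)=\log\left((x+3)\log^2(x+3)\right)$. The \emph{free riding policy} is the UCB based policy with $\Psi_i(m)=\min\{\Psi_i^{(1)}(m),\Psi_i^{(2)}(m)\}$, where
\begin{align*}
\Psi_i^{(1)}(m)\triangleq\left(m+\log^2m-A_i(m)\right)_+\log2,\qquad
\Psi_i^{(2)}(m)\triangleq\begin{cases}\psi(m)&\text{if }e_i(m)\geq1,\\ \infty&\text{otherwise.}\end{cases}
\end{align*}
\end{definition}

The term $m\log2$ is the usual exploration function $\log t$, from which $\Psi^{(1)}$ deducts the implied communication regret. The cap $\Psi^{(2)}$ is needed only in the critical case $\beta(h-f)=1$. The policy looks at no more than $n_A(M+1)$ choices of other agents in $T$ rounds.

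For $\beta(h-f)\leq1$ define a rate $L(T)$ and a constant $\kappa>0$ as follows. If $\beta(h-f)=1$, let
\begin{align}
L(T)=\log\log T,\qquad\kappa=\begin{cases}\sum_ic_i&\text{if }f=0,\\ \max_ic_i&\text{if }f\geq1.\end{cases}\label{eq:critical}
\end{align}
If $\beta(h-f)<1$, let
\begin{align}
L(T)=\log T,\qquad\kappa=\max_s\sum_ic_i\left(1-\beta(h-s_i)_+\right)_+,\label{eq:subcritical}
\end{align}
where the maximum is over nonnegative integers $(s_i)_{i\neq i_*}$ with $\sum_is_i\leq f$.

\begin{theorem}\label{thm:upper}
For every instance and every profile, the free riding policy satisfies
\begin{align*}
\sup_TR(T)<\infty\quad\text{if }\beta(h-f)>1,\qquad\quad
\limsup_{T\to\infty}\frac{R(T)}{L(T)}\leq\kappa\quad\text{if }\beta(h-f)\leq1.
\end{align*}
\end{theorem}

As in \cite{LaiRobbins}, a lower bound must exclude policies that are tuned to one instance. Call a policy of the free rider \emph{efficient} if $R(T)\leq e^{o(L(T))}$ for every Bernoulli instance and every profile. Any policy whose regret is always $O(L(T))$ is efficient.

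\begin{theorem}\label{thm:lower}
Let $\beta(h-f)\leq1$, and let the free rider see all choices of all agents. For every efficient policy and every Bernoulli instance,
\begin{align*}
\sup_{\text{profiles}}\ \liminf_{T\to\infty}\frac{R(T)}{L(T)}\geq\kappa.
\end{align*}
In particular no policy has bounded regret for all instances and profiles.

Suppose moreover that $f\geq h$, and fix any learner $\pi$. Restrict both efficiency and the supremum to profiles in which at least $h$ agents follow $\pi$. Then the bound holds with $\kappa$ replaced by the sum of the $\min\{\lfloor f/h\rfloor,n_O-1\}$ largest $c_i$.
\end{theorem}

\begin{remark}
If the learners are known to follow $\alpha$-UCB with $\alpha>1$, then copying the most sampled option of any one of them has bounded regret \cite{JKL}. For $h>f$, a majority vote over the most sampled options of all agents errs only when one of these copying rules errs, so it too has bounded regret. The second part of theorem \ref{thm:lower} shows that $h>f$ is also necessary in this special case. The $\log\log T$ phase arises because a bound on expected regret still allows a learner to be wrong for $t$ rounds with probability $t^{-\beta}$.
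\end{remark}

Evaluating (\ref{eq:critical}) and (\ref{eq:subcritical}) gives the following.

\begin{corollary}
On Bernoulli instances the optimal regret, in the sense of theorems \ref{thm:upper} and \ref{thm:lower}, is as follows for $\beta=1$.
\begin{itemize}
\item If $h\geq f+2$, it is bounded.
\item If $h=f+1$, it is asymptotic to $\sum_ic_i\log\log T$ for $f=0$ and to $\max_ic_i\log\log T$ for $f\geq1$.
\item If $h\leq f$, it is asymptotic to $\log T$ times the sum of the $\min\{\lfloor f/h\rfloor,n_O-1\}$ largest $c_i$.
\end{itemize}
For $\beta=1/2$ and $f=0$, it is asymptotic to $\frac12\sum_ic_i\log T$ with one learner and to $\sum_ic_i\log\log T$ with two, and it is bounded with three.
\end{corollary}

\section{Exploration Based Communication Policy}\label{sec:comm}

The agents that force the bound of theorem \ref{thm:lower} imitate a learner on a false instance, exploration included. Many simple agents instead stop exploring. By lemma \ref{lem:learner}(c) this is almost as unlikely for a learner as a wrong vote, so the votes of such agents can be discarded. To establish that an agent has not explored, the free rider must have watched it nearly all the time. Like the policy of \cite{PM}, the policy below keeps a count for each agent and option and spends its communication on agents that depart from the presumed best option.

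Let $\bar N_{jk}(t)$ be the number of rounds up to $t$ in which agent $k$ was either seen choosing $j$ or not seen at all. The free rider knows this number, and $\bar N_{jk}(t)\geq N_{jk}(t)$.

\begin{definition}\label{def:comm}
Agent $k$ is \emph{exposed} at epoch $m$ if $\min_j\bar N_{jk}(t_m)\leq a_m\triangleq m/\log(m+2)$. Let $s'_i(m)$ be the number of unexposed agents that vote for $i$ in epoch $m$. Option $i$ is \emph{dismissed} at epoch $m$ if $\beta(h-s'_i(m))>1$. The \emph{adaptive policy} changes the free riding policy in two ways.
\begin{itemize}
\item It sets $\Psi_i(m)=0$ whenever $i$ is dismissed at epoch $m$.
\item It includes agent $k$ in $\mathcal N^t$ throughout epoch $m+1$, unless $v_k(m)$ is the only option not dismissed at epoch $m$. In that case agent $k$ is only polled.
\end{itemize}
\end{definition}

Say that an agent \emph{settles} on a given instance if there is an almost surely finite round, its settling time, from which it always chooses the same option. Constant policies and explore then commit policies with a fixed budget have bounded settling times. The greedy policy settles whenever the means are distinct, by the strong law of large numbers.

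\begin{theorem}\label{thm:comm}
(a) The adaptive policy satisfies the bounds of theorem \ref{thm:upper}. Suppose in addition that, apart from $h$ learners, all but $f'$ of the agents settle, and that $\beta(h-f')>1$. Then
\begin{align*}
R(T)=o(\log T)\qquad\text{and}\qquad\limsup_{t\to\infty}E|\mathcal N^t|\leq f.
\end{align*}
If the settling times have finite second moments, then $\sup_TR(T)<\infty$.

(b) Let $f\geq h$. Suppose instead that communication is of ER type, so that each agent belongs to each $\mathcal N^t$ independently with probability $p<1$. Fix a Bernoulli instance and an option $i\neq i_*$. Let $h$ agents follow UCB1 and let the others always choose $i$. Then every efficient policy has $\liminf_TR(T)/\log T>0$.
\end{theorem}

\begin{remark}
Take $\beta=1$, $f\geq h\geq2$ and the profile of part (b). The adaptive policy is efficient, has bounded regret, and has asymptotic expected connectivity at most $f$. ER communication forces logarithmic regret at every expected connectivity below the full value $f+h$.
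\end{remark}

\section{Comparison with Visible Rewards}\label{sec:visible}

To measure the cost of hiding the rewards, suppose now that the free rider sees all choices and all rewards. It still does not know which agents are learners. Let $P_i(m)=\sum_{k\geq1}N_{ik}(t_m)$, and let $Y_i(m)$ be the mean of these $P_i(m)$ rewards. Say that option $i$ is \emph{beaten} at epoch $m$ if $P_i(m)\geq\sqrt m$ and some option $j$ has $P_j(m)\geq m^2$ and $Y_j(m)>Y_i(m)$. Set
\begin{align}
\Psi_i(m)=\begin{cases}(1-\beta h)_+\,m\log2&\text{if $i$ is beaten at epoch $m$},\\ m&\text{otherwise.}\end{cases}\label{eq:visible}
\end{align}

\begin{theorem}\label{thm:visible}
For every instance and profile, the UCB based policy with (\ref{eq:visible}) has bounded regret if $\beta h\geq1$, and otherwise satisfies
\begin{align*}
\limsup_{T\to\infty}\frac{R(T)}{\log T}\leq(1-\beta h)\sum_ic_i.
\end{align*}
Conversely, let $\beta h<1$ and consider a policy with $R(T)\leq T^{o(1)}$ for all Bernoulli instances and profiles. For each Bernoulli instance there is a profile on which $\liminf_TR(T)/\log T\geq(1-\beta h)\sum_ic_i$.
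\end{theorem}

Visible rewards thus remove both the dependence on $f$ and the $\log\log T$ phase. One unidentified agent with logarithmic regret on every instance gives bounded regret, as do two with regret $O(\sqrt T)$. Neither the gap dependent sampling condition nor the tail condition of \cite{JKL} is needed.

\section{Conclusion}

The paper characterizes free riding on unidentified learners. Bounded regret can be guaranteed exactly when $\beta(h-f)>1$ if rewards are hidden, and exactly when $\beta h\geq1$ if they are visible. In the remaining cases a UCB policy with a reduced exploration function attains the optimal rate. An adaptive communication policy further discounts agents that stop exploring. The upper bounds hold for all rewards allowed by assumption \ref{as:rewards}, while the constants are shown to be optimal for Bernoulli rewards and worst case profiles. The results are asymptotic, and the policies require $h$ and $\beta$ to be known.

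\begin{appendix}

Throughout, $H$ is a fixed set of $h$ learners. The positive constants $C$ and $c$ may change from line to line. They may depend on the instance, the profile and other fixed parameters, but not on $m$ or $T$. We use two standard facts.

First, for i.i.d.\ variables in $[0,1]$ with expectation $\mu$, for $z,\epsilon>0$ and for real $\lambda$, \cite{Hoeffding} gives
\begin{align*}
\mathcal P\left(\bar X_n\leq\mu,\ \kl(\bar X_n,\mu)\geq z\right)\leq e^{-nz},\qquad
\mathcal P\left(\pm(\bar X_n-\mu)\geq\epsilon\right)\leq e^{-2n\epsilon^2},\qquad
E\left(e^{\lambda X}\right)\leq e^{\lambda\mu+\lambda^2/8}.
\end{align*}

Second, let $\mathcal P$ and $\widetilde{\mathcal P}$ be two laws of the free rider's history up to round $T$. Suppose they differ only in that its own rewards from option $i$ are Bernoulli with mean $\mu_i$ under $\mathcal P$ and with mean $\mu'$ under $\widetilde{\mathcal P}$. By the chain rule and the data processing inequality of \cite{GMS}, every $[0,1]$ valued function $Z$ of the history satisfies
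\begin{align}
E(N_{i0}(T))\kl(\mu_i,\mu')=\KL(\mathcal P,\widetilde{\mathcal P})\geq\kl(EZ,\widetilde EZ)\geq(EZ)\log\frac1{\widetilde EZ}-\log2.\label{eq:change}
\end{align}
The history may include external randomness that has the same law under both measures.

\subsection{Preliminary Bounds}

\begin{proofoflemma}
If $Q(\bar X_n,n,\psi)<\mu-\epsilon$, then $\bar X_n<\mu-\epsilon$ and $n\kl(\bar X_n,\mu-\epsilon)>\psi$. The function $x\mapsto\kl(x,\mu)-\kl(x,\mu-\epsilon)$ is affine and decreasing. For $x\leq\mu-\epsilon$ it is therefore at least $\kl(\mu-\epsilon,\mu)$, which is at least $2\epsilon^2$ by Pinsker's inequality. Hence $\kl(\bar X_n,\mu)\geq\psi/n+2\epsilon^2$. A union bound over $n$ gives $e^{-\psi}\sum_{n\geq1}e^{-2n\epsilon^2}\leq e^{-\psi}/(2\epsilon^2)$.
\end{proofoflemma}

\begin{proofoflemma}
Let $B_1$ be the number of rounds $n_O<t\leq T$ with $Q_{i_*}^t<\mu_*-\epsilon$. Let $B_2$ be the number of $n\geq1$ for which the first $n$ terms of the free rider's reward sequence for option $i$ have mean above $\mu_i+\epsilon$.

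Consider a choice of $i$ after the initial one, made with $n$ previous samples of $i$. If it is counted by neither $B_1$ nor $B_2$, then $\widehat X_i^{t-1}\leq\mu_i+\epsilon$ and $Q_i^t\geq\mu_*-\epsilon$. This forces $n\kl(\mu_i+\epsilon,\mu_*-\epsilon)\leq\bar\Psi_i$. Each value of $n$ occurs at most once, so
\begin{align}
N_{i0}(T)\leq1+B_1+B_2+\frac{\bar\Psi_i}{\kl(\mu_i+\epsilon,\mu_*-\epsilon)}.\label{eq:path}
\end{align}
Epoch $m+1$ has $2^m$ rounds. Conditioning on $\Psi_{i_*}(m)$ and applying lemma \ref{lem:tail} gives $E(B_1)\leq\Gamma_M/(2\epsilon^2)$. Hoeffding's inequality gives $E(B_2)\leq1/(2\epsilon^2)$.
\end{proofoflemma}

\begin{proofoflemma}
The expected number of suboptimal choices of agent $k$ up to round $t_m$ is at most $Cg_1(t_m)$. Since polls are uniform and independent of the agent, this number equals $\sum_{\ell\leq m}2^{\ell-1}\mathcal P(v_k(\ell)\neq i_*)$. Now $g_1(t_m)\leq Cm$ for $\beta=1$, and $g_1(t_m)\leq C2^{(1-\beta)m}$ for $\beta<1$. This proves (a), and (b) follows from Markov's inequality.

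For (c), replace $\nu_j$ by $\nu_j'=\theta\nu_j+(1-\theta)\delta_1$, where $\delta_1$ is the point mass at $1$ and $\theta\in(0,1)$ is small enough that $j$ is the unique optimal option. This is again an instance. Denote its law by $\mathcal P'$. Since $d\nu_j/d\nu_j'\leq1/\theta$,
\begin{align*}
\mathcal P(N_{jk}(t_m)\leq a)\leq\theta^{-a}\,\mathcal P'(N_{jk}(t_m)\leq a).
\end{align*}
Part (b), applied to the new instance, completes the proof.
\end{proofoflemma}

\subsection{Optimal Regret Bounds}

\begin{proofoftheorem}
The vote sequences of different agents are independent of each other and of the free rider's reward sequences. Thus lemma \ref{lem:count} applies.

\emph{Step 1: $\Gamma_\infty$ is finite.} Since $e^{-\min\{x,y\}}\leq e^{-x}+e^{-y}$, we may treat $\Psi^{(1)}$ and $\Psi^{(2)}$ separately. Call a vote \emph{wrong} if it is not for $i_*$. Note that $e_{i_*}(\ell)$ is at most $\beta$ times the number of wrong votes from $H$ in epoch $\ell$.

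Let $\tau_k(m)$ be the last epoch $\ell\leq m$ in which agent $k$ votes wrongly, or $0$ if there is none. Then $A_{i_*}(m)\leq\beta\sum_{k\in H}\tau_k(m)$. By lemma \ref{lem:learner}(a), for $k\in H$,
\begin{align*}
E\left(2^{\beta\tau_k(m)}\right)\leq1+\sum_{\ell\leq m}\rho_k(\ell)\leq Cm.
\end{align*}
Independence now gives
\begin{align*}
2^mE\left(e^{-\Psi_{i_*}^{(1)}(m)}\right)\leq2^{-\log^2m}E\left(2^{A_{i_*}(m)}\right)\leq(Cm)^h\,2^{-\log^2m},
\end{align*}
which is summable in $m$.

The contribution of $\Psi^{(2)}$ is $\sum_mu_me^{-\psi(m)}$, where $u_m=2^m\mathcal P(e_{i_*}(m)\geq1)$. The event $e_{i_*}(m)\geq1$ requires at least $\lceil1/\beta\rceil$ wrong votes from $H$. If $\beta<1$, independence and lemma \ref{lem:learner}(a) give $u_m\leq C$. If $\beta=1$, then $u_m\leq\sum_{k\in H}\rho_k(m)$. In both cases $\sum_{\ell\leq m}u_\ell\leq Cm$. The terms with $2^r\leq m<2^{r+1}$ therefore contribute at most $C/(r+1)^2$, which is summable in $r$.

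By lemma \ref{lem:count} and the continuity of $\kl$, for every $\delta>0$ there is now a constant $C_\delta$ with
\begin{align}
R(T)\leq(1+\delta)\,E\left(\sum_ic_i\bar\Psi_i\right)+C_\delta.\label{eq:reduction}
\end{align}

\emph{Step 2: the suboptimal options.} Let $\tau$ be the last epoch with a wrong vote from $H$, or $0$ if there is none. Lemma \ref{lem:learner}(a) gives $E(\tau)\leq C\sum_mm^22^{-\beta m}<\infty$. For every $m>\tau$,
\begin{align}
\sum_{i\neq i_*}s_i(m)\leq f.\label{eq:votes}
\end{align}
Also $\Psi_i(m)\leq2m$ always, because $\log^2m\leq m$. There are three cases.

\emph{Case $\beta(h-f)>1$.} Write $\gamma=\beta(h-f)$. By (\ref{eq:votes}), $A_i(m)\geq\gamma(m-\tau)$ for $i\neq i_*$. Hence
\begin{align*}
\bar\Psi_i\leq\gamma\tau+\sup_m\left(\log^2m-(\gamma-1)m\right)_+,
\end{align*}
and the right side of (\ref{eq:reduction}) is bounded.

\emph{Case $\beta(h-f)<1$.} We have $m-A_i(m)\leq\sum_{\ell\leq M}(1-e_i(\ell))_+$ for $m\leq M$. For $\ell>\tau$, (\ref{eq:subcritical}) and (\ref{eq:votes}) give $\sum_ic_i(1-e_i(\ell))_+\leq\kappa$. Thus
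\begin{align*}
\sum_ic_i\bar\Psi_i\leq\kappa M\log2+(\tau+\log^2M)\sum_ic_i.
\end{align*}
The expectation is at most $(\kappa+o(1))\log T$.

\emph{Case $\beta(h-f)=1$.} For $i\neq i_*$ and $m>\tau$ we have $e_i(m)\geq1$, so $\Psi_i(m)\leq\psi(m)$. Let $m_i$ be the last epoch $m\leq M$ with $\Psi_i(m)>0$, or $0$ if there is none. Then
\begin{align}
\bar\Psi_i\leq2\tau+\psi(m_i).\label{eq:cap}
\end{align}
Since $\psi(M)\sim\log\log T$, this suffices when $f=0$.

Let $f\geq1$. We show that only one $m_i$ can be large. Take distinct suboptimal options $i,j$ with $\tau<m_j\leq m_i$. For $\ell>\tau$, (\ref{eq:votes}) gives $e_i(\ell)\geq1$ and $e_i(\ell)+e_j(\ell)\geq\beta(2h-f)\geq2+\beta$. Hence
\begin{align*}
A_i(m_i)+A_j(m_j)\geq(m_i-\tau)+(1+\beta)(m_j-\tau).
\end{align*}
On the other hand, $\Psi_i(m_i)>0$ and $\Psi_j(m_j)>0$ imply
\begin{align*}
A_i(m_i)+A_j(m_j)<m_i+m_j+2\log^2M.
\end{align*}
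It follows that $m_j\leq x\triangleq(2\log^2M+3\tau)/\beta$. This inequality is trivial when $m_j\leq\tau$. So at most one suboptimal option has $m_i>x$, and (\ref{eq:cap}) gives
\begin{align*}
\sum_ic_i\bar\Psi_i\leq\psi(M)\max_ic_i+(2\tau+\psi(x))\sum_ic_i.
\end{align*}
By Jensen's inequality $E(\psi(x))\leq3\log(E(x)+3)=O(\log\log M)$. The expectation of the last display is therefore at most $(\kappa+o(1))\log\log T$.

In the last two cases the theorem follows by letting $\delta\to0$ in (\ref{eq:reduction}).
\end{proofoftheorem}

\begin{proofoftheorem}
The proof combines the exchange of roles between faulty and correct agents, familiar from distributed agreement \cite{PSL}, with learners that misbehave for a long time with small probability. A learner of the latter kind is used in \cite{JKL} to defeat the particular rule that copies the most sampled option.

Let $\pi$ be UCB1. For an instance $\nu'$, let $\pi[\nu']$ be the self reliant policy that ignores its real rewards and runs $\pi$ on privately simulated rewards from $\nu'$. Fix a Bernoulli instance $\nu$ and $0<\epsilon<1-\mu_*$. For $i\neq i_*$, let $\nu^i$ be the Bernoulli instance obtained by raising $\mu_i$ to $\mu_*+\epsilon$.

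\emph{The profile.} Choose integers $0\leq s_i\leq h$ with $\sum_is_i\leq f$ as follows. If $\beta(h-f)<1$, take a maximizer in (\ref{eq:subcritical}), noting that values above $h$ bring no gain. If $\beta(h-f)=1$, take $s_i=f$ for one option with the largest $c_i$, and $s_i=0$ for the rest. Put $d_i=h-s_i$. In both cases the limits $w_i=\lim_T\log g_{d_i}(T)/L(T)$ exist and $\sum_iw_ic_i=\kappa$.

In the \emph{base profile}, $h$ agents follow $\pi$, a group of $s_i$ agents follows $\pi[\nu^i]$ for each $i\neq i_*$, and any remaining agents follow $\pi[\nu]$. Let $\mathcal P$ be the law under this profile and the instance $\nu$.

\emph{The alternative.} Fix $i$ with $w_i>0$. Define a \emph{late learner} as follows. It draws a positive integer $\xi$ that is at least $t$ with probability $t^{-\beta}$. It follows $\pi[\nu]$ for $\xi$ rounds and then starts $\pi$ afresh on its real rewards. Its regret on every instance is at most $g_1(T)+O(\log T)$, so it is a learner.

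Modify the base profile in this way. The group of $s_i$ agents now follows $\pi$. Of the original $h$ learners, $d_i$ become late learners and the others follow $\pi[\nu]$. The result is a profile, since it has $s_i+d_i=h$ learners. Let $R'(T)$ be the regret under this profile and the instance $\nu^i$.

Let $\widetilde{\mathcal P}$ be the law under which the other agents' choices are distributed as under $\mathcal P$, while the free rider's rewards come from $\nu^i$. In the alternative, all $d_i$ late learners have $\xi\geq t$ with probability $t^{-\beta d_i}$. Given this event, the free rider's history through round $t$ has law $\widetilde{\mathcal P}$. Every option other than $i$ has gap at least $\epsilon$ in $\nu^i$. Therefore
\begin{align*}
R'(T)\geq\epsilon\sum_{t=1}^Tt^{-\beta d_i}\,\widetilde{\mathcal P}(\varphi_0^t\neq i)=\epsilon\,g_{d_i}(T)\,\widetilde EZ,
\qquad Z\triangleq\frac1{g_{d_i}(T)}\sum_{t=1}^Tt^{-\beta d_i}\,\mathbb I_{\{\varphi_0^t\neq i\}}.
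\end{align*}
Efficiency in the alternative gives $\log(1/\widetilde EZ)\geq(w_i-o(1))L(T)$. Efficiency under $\mathcal P$ gives $EZ\geq1-E(N_{i0}(T))/g_{d_i}(T)\to1$. By (\ref{eq:change}),
\begin{align*}
\liminf_{T\to\infty}\frac{E(N_{i0}(T))}{L(T)}\geq\frac{w_i}{\kl(\mu_i,\mu_*+\epsilon)}.
\end{align*}
The base profile is the same for all $i$. Multiply by $\Delta_i$, sum over $i$, and take the supremum over the base profiles as $\epsilon\to0$. This proves the first claim. A policy with bounded regret for all instances and profiles would be efficient, contradicting $\kappa>0$.

For the last claim use the given $\pi$. Take $s_i=h$ for the $\min\{\lfloor f/h\rfloor,n_O-1\}$ options with the largest $c_i$, and $s_i=0$ otherwise. The selected options have $d_i=0$ and $w_i=1$. Their alternatives contain no late learners, so every profile used has $h$ agents that follow $\pi$. The same argument applies.
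\end{proofoftheorem}

\subsection{Communication Policy Bounds}

\begin{proofoftheorem}
\emph{Part (a).} The neighbor sets and exploration functions depend only on the polling times and the other agents' choices, so lemma \ref{lem:count} applies. For $k\in H$ let
\begin{align*}
F_k(m)=\{v_k(m)\neq i_*\}\cup\{\min_jN_{jk}(t_m)\leq a_m\}.
\end{align*}
These events do not depend on who is watched, and they are independent across $k$. Since $a_m=o(m)$, lemma \ref{lem:learner} gives $\mathcal P(F_k(m))\leq2^{-\beta m+o(m)}$. Outside $F_k(m)$, agent $k$ is unexposed and votes for $i_*$. Dismissal of $i_*$ therefore requires at least $\lfloor1/\beta\rfloor+1$ of these events. As $\beta(\lfloor1/\beta\rfloor+1)>1$, there is $\eta\in(0,1)$ with
\begin{align}
\mathcal P(i_*\text{ is dismissed at epoch }m)\leq C2^{-(1+2\eta)m}.\label{eq:dismiss}
\end{align}
Hence $\Gamma_\infty$ remains finite. The exploration functions have only decreased, so the proof of theorem \ref{thm:upper} applies unchanged.

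Let $\tau'$ be the last epoch at which $i_*$ is dismissed, or $0$ if there is none. By (\ref{eq:dismiss}), $E(2^{(1+\eta)\tau'})<\infty$. Let $\sigma$ be the largest settling time among the $f-f'$ settling agents, or $1$ if there are none. Let $m_0$ be the first epoch with $2^{m_0-1}\geq\sigma$ and $m_0>\tau'$. Then $2^{m_0}\leq4\sigma+2^{\tau'+1}$.

From epoch $m_0$ on, each settling agent votes for its final option. Consider one, $k$, whose final option is suboptimal. At each epoch $m\geq m_0$ the option $i_*$ is not dismissed and differs from $v_k(m)$. So $k$ is watched in every round after epoch $m_0$, and it is never seen choosing $i_*$ in those rounds. Thus $\bar N_{i_*k}(t_m)\leq2^{m_0}$ for all $m$. Since $a_m\geq c\,m^{1/(1+\eta)}$, there is a deterministic $C_1\geq1$ such that $k$ is exposed at all epochs $m\geq C_12^{(1+\eta)m_0}$.

Put $m_1=\tau+C_12^{(1+\eta)m_0}$, with $\tau$ as in the proof of theorem \ref{thm:upper}. For $m>m_1$ each suboptimal option has at most $f'$ unexposed voters and is dismissed. Hence $\bar\Psi_i\leq2\min\{m_1,M\}$ for $i\neq i_*$. As $m_1$ is almost surely finite, dominated convergence gives $E(\bar\Psi_i)=o(M)$, and so $R(T)=o(\log T)$. If $E(\sigma^2)<\infty$, then $E(m_1)<\infty$ and the regret is bounded.

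Finally, for $m>m_1$ the only option not dismissed is $i_*$, and every agent in $H$ votes for it. These agents are then only polled. For $t$ in epoch $m+1$ this gives
\begin{align*}
E|\mathcal N^t|\leq f+h\,\mathcal P(m_1\geq m)+h2^{-m},
\end{align*}
and the right side tends to $f$.

\emph{Part (b).} We construct a learner whose exploration is easily missed. Let $\lambda\geq2$ be an integer and let $\eta=\lambda^{-n_O}/4$. For $r\geq0$, \emph{block} $r$ consists of the rounds $\lambda^r\leq t<\lambda^{r+1}$. A \emph{prober} chooses $i$ in all rounds except one uniformly random round of each block. In that round it \emph{probes} another option, taking the options $j\neq i$ in cyclic order. It switches permanently to a fresh copy of UCB1 as soon as a probe returns a reward above $1/2$, or its sample mean for $i$ falls below $1-\eta/2$.

The prober has regret $O(\log T)$ on every instance. The probes and the rounds after the switch cost $O(\log T)$ in total. It remains to bound the choices of $i$ before the switch on an instance, with means $\mu_j'$, in which $i$ is suboptimal.
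\begin{itemize}
\item If $\mu_i'<1-\eta$, their expected number is finite by Hoeffding's inequality.
\item Otherwise some $j\neq i$ has $\mu_j'>1-\eta$. By Markov's inequality a probe of $j$ fails to cause the switch with probability at most $2\eta$. The first $n_Or$ blocks contain at least $r$ such probes. The expected time of the switch is thus at most $\sum_{r\geq0}\lambda^{n_O(r+1)}(2\eta)^r<\infty$.
\end{itemize}

Return to the given instance $\nu$ and profile, with law $\mathcal P$. Put $\theta=(1-p)(1-\mu_*)/2$. Take $\lambda$ so large that $\mu'\triangleq1-\eta/4>\mu_*$ and $h\log(1/\theta)\leq\frac12\log\lambda$. In the alternative, $\mu_i$ is raised to $\mu'$ and $h$ of the constant agents become probers. The original learners run UCB1 on simulated rewards from $\nu$. Let $R'(T)$ be the regret in the alternative. Let $\widetilde{\mathcal P}$ agree with $\mathcal P$ except that the free rider's rewards from $i$ have mean $\mu'$.

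Include the whole sequence $(\mathcal N^t)_{t\geq1}$ in the history as external randomness. Let $\Omega$ be the event that each of the $h$ agents that became probers is unseen in at least a fraction $(1-p)/2$ of every block. These conditions are independent across agents and blocks. Each has positive probability, and their failure probabilities are summable by Hoeffding's inequality. Hence $\mathcal P(\Omega)>0$.

Condition on any sequence $(\mathcal N^t)$ in $\Omega$. In the alternative, each scheduled probe is unseen and returns $0$ with probability at least $\theta$, independently of the others. A prober's sample mean for $i$ stays at or above $1-\eta/2$ forever with probability at least $1/2$. This follows from Doob's maximal inequality for the reverse martingale formed by the sample means of $1-X$, whose expectation is $\eta/4$. So with conditional probability at least
\begin{align*}
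\left(\tfrac12\,\theta^{1+\log_\lambda T}\right)^h\geq c\,T^{-1/2},
\end{align*}
no prober is seen choosing anything but $i$ up to round $T$. Given this event, the free rider's history has the same conditional law as under $\widetilde{\mathcal P}$. With $Z=\mathbb I_\Omega\,(1-N_{i0}(T)/T)$ we obtain
\begin{align*}
R'(T)\geq(\mu'-\mu_*)\,c\,T^{1/2}\,\widetilde EZ.
\end{align*}
Here $L(T)=\log T$, because $f\geq h$. Efficiency gives $\widetilde EZ\leq T^{-1/2+o(1)}$ and $EZ\to\mathcal P(\Omega)$. By (\ref{eq:change}),
\begin{align*}
\liminf_{T\to\infty}\frac{R(T)}{\log T}\geq\frac{\Delta_i\,\mathcal P(\Omega)}{2\kl(\mu_i,\mu')}>0.
\end{align*}
\end{proofoftheorem}

\subsection{Bounds for Visible Rewards}

\begin{proofoftheorem}
\emph{Upper bound.} The functions (\ref{eq:visible}) depend only on the other agents, so lemma \ref{lem:count} applies. Order these agents' rewards from option $j$ by round and then by agent. Every choice is made before its reward is drawn, so the rewards can be realized as an initial segment of one i.i.d.\ sequence. With $\eta=\Delta/2$, Hoeffding's inequality and a union bound give, for $n\geq1$,
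\begin{align}
\mathcal P\left(P_j(m)\geq n,\ |Y_j(m)-\mu_j|\geq\eta\right)\leq Ce^{-2\eta^2n}.\label{eq:pool}
\end{align}
Take $m$ large enough that $m^2\leq t_m/2$. If $i_*$ is beaten at epoch $m$, then either the event in (\ref{eq:pool}) occurs for some $j$ with $n=m^2$, or the event
\begin{align*}
G_m=\left\{\sqrt m\leq P_{i_*}(m)<m^2,\ Y_{i_*}(m)\leq\mu_*-\eta\right\}
\end{align*}
occurs. To bound $\mathcal P(G_m)$, replace $\nu_{i_*}$ by the distribution proportional to $e^{-\lambda x}\nu_{i_*}(dx)$. Choose $\lambda\in(0,4\eta]$ small enough that $i_*$ remains the unique optimal option. This is an instance, whose law we denote by $\mathcal P'$. On $G_m$ the likelihood ratio of the other agents' history up to round $t_m$ satisfies
\begin{align*}
\frac{d\mathcal P}{d\mathcal P'}\leq\exp\left(P_{i_*}(m)\left(\lambda Y_{i_*}(m)-\lambda\mu_*+\lambda^2/8\right)\right)\leq e^{-\lambda\eta\sqrt m/2}.
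\end{align*}
On $G_m$ every $k\in H$ also has $N_{i_*k}(t_m)\leq t_m/2$. Independence and lemma \ref{lem:learner}(b), applied under $\mathcal P'$, give
\begin{align*}
\mathcal P(i_*\text{ is beaten at epoch }m)\leq Ce^{-2\eta^2m^2}+e^{-\lambda\eta\sqrt m/2}\left(Cm2^{-\beta m}\right)^h.
\end{align*}
The $m$th term of $\Gamma_\infty$ is at most $(2/e)^m$ plus $2^{\min\{1,\beta h\}m}$ times this probability. Hence $\Gamma_\infty<\infty$, and (\ref{eq:reduction}) holds.

Now let $i\neq i_*$. If $i$ is not beaten at epoch $m$, then $P_i(m)<\sqrt m$, or $P_{i_*}(m)<m^2$, or the event in (\ref{eq:pool}) occurs with $n=\sqrt m$ for $i$ or $i_*$. By lemma \ref{lem:learner}(b) and (c), the probability of this is at most
\begin{align*}
q_m=C^{\sqrt m+1}m2^{-\beta m}+Ce^{-2\eta^2\sqrt m}.
\end{align*}
Since $\sum_mmq_m<\infty$, we get $E(\bar\Psi_i)\leq(1-\beta h)_+\log T+C$. Both upper bounds follow from (\ref{eq:reduction}).

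\emph{Lower bound.} Let $\beta h<1$, so that $\beta<1$. We use learners that explore less than usual, in the spirit of \cite{Salomon}. Let $h$ agents each run the policy of definition \ref{def:ucb} on their own rewards with $\Psi_j(m)=\beta m\log2$ for all $j$. Lemma \ref{lem:count} bounds their regret by $O(T^{1-\beta})$ on every instance, so they are learners. Let the other $f$ agents always choose the option that is optimal in the given Bernoulli instance.

For such a learner, lemma \ref{lem:tail} bounds by $C2^{-\beta m}$ the probability that epoch $m+1$ contributes to $B_1$. By the Borel-Cantelli lemma, $B_1$ and $B_2$ in (\ref{eq:path}) stay bounded almost surely as $T\to\infty$. Letting $\epsilon\to0$ there shows that for $i\neq i_*$, almost surely,
\begin{align}
\limsup_{T\to\infty}\frac{\sum_{k\geq1}N_{ik}(T)}{\log T}\leq\frac{\beta h}{\kl(\mu_i,\mu_*)}.\label{eq:others}
\end{align}

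We apply the argument of \cite{LaiRobbins} to the total count $W=\sum_{k\geq0}N_{ik}(T)$. Fix $0<\epsilon<1-\mu_*$. Let $\mathcal P'$ be the law under the same profile with $\mu_i$ raised to $\mu_*+\epsilon$, and let $D=\kl(\mu_i,\mu_*+\epsilon)$. The log likelihood ratio of $\mathcal P$ to $\mathcal P'$ is the sum of the first $W$ terms of an i.i.d.\ sequence with mean $D$ under $\mathcal P$. By the strong law, with probability tending to one all partial sums with at most $(1-\epsilon)(\log T)/D$ terms are below $(1-\epsilon/2)\log T$. Hence
\begin{align*}
\mathcal P\left(W\leq\frac{(1-\epsilon)\log T}{D}\right)\leq o(1)+T^{1-\epsilon/2}\,\mathcal P'(N_{i0}(T)\leq T/2)=o(1),
\end{align*}
where the last step uses Markov's inequality and the regret bound $T^{o(1)}$ under $\mathcal P'$. Together with (\ref{eq:others}) this gives
\begin{align*}
\liminf_{T\to\infty}\frac{E(N_{i0}(T))}{\log T}\geq\frac{1-\epsilon}{D}-\frac{\beta h}{\kl(\mu_i,\mu_*)}.
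\end{align*}
Letting $\epsilon\to0$, multiplying by $\Delta_i$ and summing over $i\neq i_*$ completes the proof.
\end{proofoftheorem}

\end{appendix}
\end{document}
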